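\documentclass[10pt,journal,a4paper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\SSS}{{\mathrm{S}}}
\newcommand{\RRR}{{\mathrm{R}}}
\newcommand{\DDD}{{\mathrm{D}}}
\newcommand{\teSR}{\tilde{\epsilon}_{\mathrm{SR}}}
\newcommand{\eSD}{\epsilon_{\mathrm{SD}}}
\newcommand{\eSRj}{\epsilon_{\mathrm{SR}_j}}
\newcommand{\eRjD}{\epsilon_{\mathrm{R}_j\mathrm{D}}}
\newcommand{\mRD}{m_{\mathrm{RD}}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gauss}{\genfrac[]{0pt}{}}

\begin{document}

\title{A Short Proof of the Reliability Bound for Two-Hop Relay Networks under Random Linear Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network in which one source reaches one destination both directly and through parallel relays that recode what they receive. Packet erasures are independent, and the coding coefficients are independent and uniform over a finite field. For this network, Tsimbalo and Sandell gave an upper bound on the decoding probability, with equality in the case of one relay. We present a short, self-contained proof of both statements, for every field size and, in the case of the bound, every number of relays. The proof rests on one observation: once the packets delivered by the other nodes are fixed, a relay either cannot complete the decoding at all, or is exactly as useful as the source. No rank distribution of a recoding matrix and no summation identity is required. The argument also avoids a lemma of the original derivation which, as we show, does not hold as stated.
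\end{abstract}

\section{Introduction\label{sec:intro}}

Relays give a wireless receiver several chances to obtain data lost on the direct link. Under \emph{Random Linear Network Coding} (RLNC) \cite{Ho2006}, they can do so without coordination, since each of them merely sends random linear combinations of the packets it holds. A message of $K$ packets is recovered once the coding vectors gathered at the destination have rank $K$. The probability of this event is hard to calculate, because nodes that listen to the same broadcast hold overlapping sets of packets.

This probability has been examined for a number of topologies. A network with two sources and one decoding relay was analysed in \cite{Khan2015}, and bounds for multiple sources and relays were derived in \cite{Khan2016}. For one source and one relay that attempts decoding, an exact expression was obtained in \cite{Tsimbalo2016}, along with the probability that two random matrices with common rows both have full rank. Building on the latter, Tsimbalo and Sandell \cite{Tsimbalo2018} treated $L$ relays that recode without decoding. Their main result \cite[Prop.~3.1 and Sec.~III-A]{Tsimbalo2018} is an upper bound on the decoding probability, which is attained when $L=1$.\footnote{All numbering and all comments refer to the arXiv version of \cite{Tsimbalo2018}.}

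The derivation in \cite{Tsimbalo2018}, which is the only one known to us, has four steps. First, the coefficients of all relays are merged into a global recoding matrix with up to $2^L-1$ blocks of columns and a pattern of forced zeros. Second, the decoding probability is expanded over the rank of a submatrix of it. Third, the distribution of this rank is compared with that of a uniform matrix \cite[Lemma~3.1]{Tsimbalo2018}. Fourth, the result is turned into a double sum, reordered, and collapsed by an identity for rank probabilities \cite[App.~A]{Tsimbalo2018}. The third step is argued only intuitively, and the inequality it asserts can fail (see Example~\ref{ex:rank}).

Two other studies are close to the present one. Salmond \emph{et al.} \cite[Thm.~1]{Salmond2014} proved that forcing further entries of an otherwise uniform matrix to zero cannot raise its probability of full rank. They change one entry at a time and count matrices in several cases. Their theorem does not by itself repair the third step above, where all ranks matter, and a repair of that step would leave the other three in place. Guang and Fu \cite[Lemma~1]{Guang2010} calculated the probability that the minimum number of uniform vectors from one subspace extends another subspace to the whole space. They noted that, if the two subspaces jointly span the space, the dimension of the first is irrelevant.

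Our Lemma~\ref{lem:swap} is an elementary form of the latter observation for any number of vectors. Changing one component at a time, as in \cite{Salmond2014}, is the standard hybrid argument. We claim neither device as new. The simplification comes from applying them to whole relays, and to the delivered coding vectors rather than to the recoding coefficients. The contributions are as follows:
\begin{itemize}
\item We prove the bound of \cite{Tsimbalo2018} in its original model (independent erasures, uniform coefficients) and for all parameter values. The four steps above are replaced by one substitution, which is made once per relay and involves no counting.
\item We obtain the equality for a single relay from the same substitution, and the simplified bound of \cite[Prop.~3.2]{Tsimbalo2018} by discarding one factor.
\item We give a counterexample to \cite[Lemma~3.1]{Tsimbalo2018}. As our proof does not use that lemma, it confirms that the bound itself is unaffected.
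\end{itemize}

Section~\ref{sec:model} sets out the model and the quantities that appear in the bound. The proof and its special cases occupy Section~\ref{sec:theory}. Two small networks are evaluated exactly in Section~\ref{sec:num}, and Section~\ref{sec:concl} closes the paper.

\section{System Model and Problem Formulation\label{sec:model}}

We adopt the \emph{Recode-and-Forward} (RF) scheme of \cite{Tsimbalo2018}. A source $\SSS$ holds $K$ packets intended for a destination $\DDD$, and is assisted by relays $\RRR_1,\ldots,\RRR_L$. The links $\SSS\to\DDD$, $\SSS\to\RRR_j$ and $\RRR_j\to\DDD$ have packet erasure probabilities (PEP) $\eSD$, $\eSRj$ and $\eRjD$, which may take any values in $[0,1]$. Every coding coefficient is uniform over the finite field $\FF_q$, and all coefficients and erasures are mutually independent. A coded packet is identified with its coding vector in $V=\FF_q^K$.

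In the first stage, $\SSS$ broadcasts $N_\SSS\geq K$ independent uniform vectors of $V$, which we call the \emph{source vectors}. Of these transmissions, $m$ reach at least one relay, $m_\DDD$ reach $\DDD$, and $\mRD$ do both. We write $A$ for the span of the source vectors received by $\DDD$, and $W_j$ for the span of those received by $\RRR_j$.

In the second stage, every relay sends $N_\RRR$ random linear combinations of the vectors it received, an empty combination being zero. Let $m'_j$ of the packets sent by $\RRR_j$ arrive at $\DDD$, let $Y_j\subseteq W_j$ be their span, and put $m'=\sum_j m'_j$. Successful decoding is the event
\begin{equation}
X:\quad A+Y_1+\cdots+Y_L=V.
\end{equation}
Its overall probability is the \emph{decoding probability} $P_\RRR^{(L)}$.

\subsection{Theoretical Background\label{sec:background}}

A surjective linear map between finite vector spaces sends a uniform vector to a uniform vector, because its fibres are cosets of the kernel. Hence, given the erasures and the source vectors, the recoded vectors are independent, and those of $\RRR_j$ are uniform on $W_j$.

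Next, $n$ independent uniform vectors span $\FF_q^k$ precisely when the $n\times k$ matrix they form has linearly independent columns. Choosing the columns in turn gives the classical probability
\begin{equation}
\PP(n,k)=\prod_{l=0}^{k-1}\left(1-q^{l-n}\right),\label{eq:full}
\end{equation}
which equals $1$ for $k=0$ and $0$ for $n<k$. If $H\subseteq V$ is a fixed subspace and $Z$ is the span of $n$ independent uniform vectors of $V$, then \eqref{eq:full}, applied in $V/H$, reads
\begin{equation}
\Pr[H+Z=V]=\PP(n,K-\dim H).\label{eq:quot}
\end{equation}
The probability that $Z$ has dimension $i$ is
\begin{equation}
\PP_i(n,K)=\gauss{K}{i}_q q^{-n(K-i)}\,\PP(n,i).\label{eq:rank}
\end{equation}
Here, the Gaussian binomial coefficient counts the subspaces of dimension $i$, and the other two factors are the probabilities that the vectors lie in a given one and that they then span it.

Finally, the bound is stated in terms of the following function of $\mathbf{n}=(n_1,n_2,n_{12})$, introduced in \cite{Tsimbalo2016}:
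\begin{equation}
\PP^{(2)}(\mathbf{n},K)=\sum_{i}\PP_i(n_{12},K)\prod_{l=1}^{2}\PP(n_l-n_{12},K-i),\label{eq:P2}
\end{equation}
where $0\leq i\leq\min(n_{12},K)$. The lower limit on $i$ used in \cite{Tsimbalo2016,Tsimbalo2018} only omits zero terms. For us, \eqref{eq:P2} is just a definition. We also write
\begin{equation}
\mathcal{B}(n,N,\epsilon)=\binom{N}{n}(1-\epsilon)^n\epsilon^{N-n},
\end{equation}
with $0^0=1$, so that a point-to-point link with $N$ transmissions and PEP $\epsilon$ has decoding probability
\begin{equation}
P(N,\epsilon)=\sum_{n=K}^{N}\mathcal{B}(n,N,\epsilon)\,\PP(n,K).\label{eq:ptp}
\end{equation}

\section{Theoretical Analysis of Decoding Probability\label{sec:theory}}

The idea is to exchange the packets of a relay for the same number of fresh packets from the source. In the first lemma, $W$ stands for what the relay knows, and $H$ for what the destination obtains from all other nodes.

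\begin{lemma}\label{lem:swap}
Let $H$ and $W$ be fixed subspaces of $V$, and let $n\geq0$. Let $Y$ be the span of $n$ independent uniform vectors of $W$, and $Z$ the span of $n$ independent uniform vectors of $V$. Then
\begin{equation*}
\Pr[H+Y=V]=
\begin{cases}
\Pr[H+Z=V], & H+W=V,\\
0, & H+W\neq V.
\end{cases}
\end{equation*}
\end{lemma}
\begin{IEEEproof}
The second case holds because $Y\subseteq W$. In the first case, both $W$ and $V$ map onto $V/H$. Modulo $H$, each family therefore consists of $n$ independent uniform vectors of $V/H$, and each event says that these vectors span $V/H$.
\end{IEEEproof}

Thus the exchange never lowers the probability of decoding. We now perform it at each relay in turn.

\begin{lemma}\label{lem:pattern}
Fix the erasures on all links, and let $\mathbf{m}'=(m'+m_\DDD,\;m-\mRD+m_\DDD,\;m_\DDD)$. Then
\begin{equation}
\Pr[X]\leq\PP^{(2)}(\mathbf{m}',K),\label{eq:pattern}
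\end{equation}
with equality if $L=1$.
\end{lemma}
\begin{IEEEproof}
Condition on the source vectors, which determine $A$ and all $W_j$. Let $Z_j$ be the span of $m'_j$ new uniform vectors of $V$, drawn independently of each other and of everything else. For $j=0,\ldots,L$, put
\begin{equation*}
p_j=\Pr\Big[A+\sum_{l\leq j}Z_l+\sum_{l>j}Y_l=V\Big],
\end{equation*}
so that $p_0$ is the conditional probability of $X$. For $j\geq1$, the subspace $H=A+\sum_{l<j}Z_l+\sum_{l>j}Y_l$ is independent of $Y_j$ and $Z_j$. Lemma~\ref{lem:swap}, applied for each value of $H$, gives $p_{j-1}\leq p_j$. Moreover, $p_0=0$ unless $A+\sum_jW_j=V$. Hence
\begin{equation}
p_0\leq\mathbf{1}\Big\{A+\sum_jW_j=V\Big\}\cdot p_L,\label{eq:key}
\end{equation}
where $\mathbf{1}\{\cdot\}$ is the indicator function. For $L=1$, this is an equality, namely Lemma~\ref{lem:swap} with $H=A$.

It remains to average \eqref{eq:key} over the source vectors. Let $i=\dim A$. By \eqref{eq:quot}, $p_L=\PP(m',K-i)$. Keep the vectors received by $\DDD$ fixed, and average over the $m-\mRD$ source vectors that reached a relay but not $\DDD$. Together with $A$, they generate $A+\sum_jW_j$, so by \eqref{eq:quot} the indicator has mean $\PP(m-\mRD,K-i)$. Lastly, $i$ has distribution $\PP_i(m_\DDD,K)$. The right-hand side of \eqref{eq:key} therefore has mean
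\begin{equation*}
\sum_i\PP_i(m_\DDD,K)\,\PP(m',K-i)\,\PP(m-\mRD,K-i),
\end{equation*}
which is $\PP^{(2)}(\mathbf{m}',K)$ by definition.
\end{IEEEproof}

The main result follows by averaging over the erasures. This last step is the same as in \cite{Tsimbalo2016,Tsimbalo2018}.

\begin{proposition}[Bound of Tsimbalo and Sandell]\label{prop:main}
For the RF network of Section~\ref{sec:model}, with any $L\geq1$ and any field size $q$,
\begin{align}
P_\RRR^{(L)}\leq\sum_{\mathbf{m}}\alpha(\mathbf{m})\sum_{m'_1,\ldots,m'_L}&\Big[\prod_{j=1}^{L}\mathcal{B}(m'_j,N_\RRR,\eRjD)\Big]\nonumber\\
&\cdot\PP^{(2)}(\mathbf{m}',K),\label{eq:main}
\end{align}
and equality holds if $L=1$. Here, $\mathbf{m}=(m,m_\DDD,\mRD)$, $\mathbf{m}'$ is as in Lemma~\ref{lem:pattern}, $\teSR=\prod_j\eSRj$, and
\begin{align}
\alpha(\mathbf{m})={}&\binom{N_\SSS}{\mRD}\binom{N_\SSS-\mRD}{m-\mRD}\binom{N_\SSS-m}{m_\DDD-\mRD}\nonumber\\
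&\cdot(1-\teSR)^{m}\,\teSR^{N_\SSS-m}(1-\eSD)^{m_\DDD}\eSD^{N_\SSS-m_\DDD}.\label{eq:alpha}
\end{align}
The sums range over
\begin{gather}
0\leq m,m_\DDD\leq N_\SSS,\qquad 0\leq m'_j\leq N_\RRR,\nonumber\\
\max(0,m+m_\DDD-N_\SSS)\leq\mRD\leq\min(m,m_\DDD),\nonumber\\
m+m_\DDD\geq K,\qquad m'+m_\DDD\geq K.\label{eq:range}
\end{gather}
\end{proposition}
\begin{IEEEproof}
Each first-stage packet misses all relays with probability $\teSR$ and, independently, misses $\DDD$ with probability $\eSD$. The binomial coefficients in \eqref{eq:alpha} select the packets received by both the relays and $\DDD$, by the relays only, and by $\DDD$ only. The remaining factors give the probability of any one such selection, so $\alpha$ is the distribution of $\mathbf{m}$. The numbers $m'_j$ are binomial, and independent of $\mathbf{m}$ and of each other.

Averaging Lemma~\ref{lem:pattern} over the erasures now gives \eqref{eq:main}, with equality for $L=1$. The terms excluded by the last line of \eqref{eq:range} are zero: since $i\leq m_\DDD$, they have $m-\mRD<K-i$ or $m'<K-i$ for every $i$ in \eqref{eq:P2}.
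\end{IEEEproof}

This completes the proof of the main result.\footnote{The upper limit of $\mRD$ is misprinted as $\min(m,\mRD)$ in \cite{Tsimbalo2018}.} Inequality \eqref{eq:key} also explains why the bound involves two matrices with $m_\DDD$ common rows. One of them records whether the relays and $\DDD$ jointly know the message. The other records whether $\DDD$ would decode if every relayed packet were a fresh packet from $\SSS$. The common rows are the directly received packets. The further formulae of \cite{Tsimbalo2018} can be read off as follows.

\subsection{Network without a Direct Link, $\eSD=1$}

Here $m_\DDD=\mRD=0$, so \eqref{eq:P2} has the single term $\PP(m',K)\PP(m,K)$, and $\alpha(\mathbf{m})=\mathcal{B}(m,N_\SSS,\teSR)$. Bound \eqref{eq:main} factorises into
\begin{align}
P_\RRR^{(L)}\leq{}&P(N_\SSS,\teSR)\nonumber\\
&\cdot\sum_{m'_1,\ldots,m'_L}\PP(m',K)\prod_{j=1}^{L}\mathcal{B}(m'_j,N_\RRR,\eRjD).\label{eq:nodirect}
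\end{align}
For one relay, this is the equality
\begin{equation}
P_\RRR^{(1)}=P(N_\SSS,\epsilon_{\mathrm{SR}_1})\,P(N_\RRR,\epsilon_{\mathrm{R}_1\mathrm{D}}).
\end{equation}

\subsection{Simplified Version of Bound \eqref{eq:main}}

\begin{proposition}[Simplified bound of \cite{Tsimbalo2018}]\label{prop:simple}
For the network of Section~\ref{sec:model}, the right-hand side of \eqref{eq:main}, and hence $P_\RRR^{(L)}$, is at most $P(N_\SSS,\eSD\teSR)$.
\end{proposition}
\begin{IEEEproof}
The right-hand side of \eqref{eq:main} is the mean of that of \eqref{eq:key}. As $p_L\leq1$, it is at most $\Pr[A+\sum_jW_j=V]$. A source vector is among the generators of $A+\sum_jW_j$ unless it is erased on all $L+1$ links leaving $\SSS$, which has probability $\eSD\teSR$. The claim follows from \eqref{eq:ptp}.
\end{IEEEproof}

\section{Numerical Results\label{sec:num}}

The values in this section are exact, and the proofs above do not rely on them. We first return to \cite[Lemma~3.1]{Tsimbalo2018}. Let $\hat{\mathbf{G}}$ be the $m'\times(m-\mRD)$ matrix of the coefficients that the delivered relay packets assign to the packets held by the relays but not by $\DDD$. That lemma asserts, for each $r$, that
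\begin{equation}
\Pr[\operatorname{rank}\hat{\mathbf{G}}=r]\leq\PP_r(m',m-\mRD).\label{eq:false}
\end{equation}
Both sides sum to one over $r$, so \eqref{eq:false} would force the two distributions to coincide. It can fail even for a rank that is used in the derivation, \emph{i.e.}, for $r\geq K-m_\DDD$.

\begin{example}\label{ex:rank}
Take $q=3$, $K=1$ and $L=2$. Suppose that $\RRR_1$ receives only the first packet, $\RRR_2$ only the second, and $\DDD$ none, and that each relay delivers one packet. Then $\hat{\mathbf{G}}$ is a $2\times2$ diagonal matrix with independent uniform diagonal entries, and
\begin{equation*}
\Pr[\operatorname{rank}\hat{\mathbf{G}}=1]=\frac{36}{81}>\frac{32}{81}=\PP_1(2,2).
\end{equation*}
Bound \eqref{eq:pattern} holds nonetheless. The two delivered vectors are independently non-zero with probability $4/9$, so $\Pr[X]=1-(5/9)^2=56/81$, while the bound is $\PP(2,1)^2=64/81$.
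\end{example}

The second example shows that the equality in Proposition~\ref{prop:main} does not extend to two relays, even in the limit of a large field.

\begin{example}
Take $K=N_\SSS=N_\RRR=1$ and $\eSD=1$, let every other PEP be $1/2$, and put $\theta=1-1/q$. The source vector is non-zero with probability $\theta$. In that case, each relay independently delivers a non-zero vector with probability $\theta/4$. Thus
\begin{equation*}
P_\RRR^{(L)}=\theta\left[1-(1-\theta/4)^L\right],
\end{equation*}
whereas bound \eqref{eq:nodirect} equals
\begin{equation*}
\theta\left(1-2^{-L}\right)\left[1-(1-\theta/2)^L\right].
\end{equation*}
For $L=1$, both are $\theta^2/4$. For $L=2$, they are $15/128$ and $21/128$ when $q=2$, and they tend to $7/16$ and $9/16$ as $q\to\infty$.
\end{example}

\section{Conclusions and Future Work\label{sec:concl}}

We have given a short proof of bound \eqref{eq:main} for two-hop RF networks with independent erasures and uniform coefficients, including its exactness for one relay. Modulo the packets that the destination gets from elsewhere, a relay that is able to complete the decoding cannot be told apart from the source. Replacing the relays by the source one at a time then leads directly to the stated formula.

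The proof also locates the slack in the bound. A replacement alters the probability only in the second case of Lemma~\ref{lem:swap}, when the relay concerned lacks information that the destination still needs. Estimating how often this occurs is a possible route to proving the accuracy that was observed by simulation in \cite{Tsimbalo2018}. Sparse recoding would call for a different argument, because the packets of $\RRR_j$ are then in general not uniform on $W_j$.

\end{document}
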